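\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{Sharp polynomial cost of fast bilinear control to the ground state\\ for a degenerate parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a bilinear control $p$ must be in order to drive the equation
\[
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,\qquad x\in(0,1),
\]
exactly to its ground state solution in a short time $T$. For every $\alpha\in[0,2)$ and every initial datum in $L^2(0,1)$ that is positive on a set of positive measure, this can be done with $\|p\|_{L^q(0,T)}\le CT^{-4+1/q}$, $1\le q\le\infty$. The rate is optimal for every datum that lies between two positive multiples of the ground state $\varphi_1$ and is not of the form $e^{ax^{2-\alpha}}\varphi_1$. For such data the $L^2$ cost is therefore of order $T^{-7/2}$, in contrast with the exponential cost of the linearized problem, and the minimal time under the constraint $|p|\le M$ is of order $M^{-1/4}$. The proof turns the control into the motion of a boundary and determines how often this boundary has to return near its final position.

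\medskip\noindent\textbf{Keywords:} bilinear control, cost of fast controls, degenerate parabolic equations, moving boundaries, Bessel processes
\end{abstract}

\section{Introduction}

Parabolic equations can often be controlled to their trajectories in arbitrarily short time, but at a high price. For the heat equation with a boundary control, the cost of reaching a trajectory in time $T$ grows like $e^{C/T}$ \cite{sei,gui}, and the same is true for degenerate equations \cite{cmv}. Results for nonlinear problems that are obtained by linearization inherit this rate.

In this paper we show that a bilinear control can do much better. We consider, for $\alpha\in[0,2)$, the problem
\begin{equation}\label{eq:u}
\left\{
\begin{array}{ll}
u_t-(x^{\alpha}u_x)_x+p(t)x^{2-\alpha}u=0,&(t,x)\in(0,T)\times(0,1),\\[2pt]
u(t,1)=0,\quad\left\{\begin{array}{ll}u(t,0)=0,&\alpha\in[0,1),\\ (x^\alpha u_x)(t,0)=0,&\alpha\in[1,2),\end{array}\right.\\[2pt]
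u(0,x)=u_0(x),
\end{array}\right.
\end{equation}
where the control $p$ is a scalar function of time. The case $\alpha=0$ is the heat equation with the potential $x^2$. We denote by $A$ the elliptic operator in \eqref{eq:u}, by $\lambda_1$ its first eigenvalue and by $\varphi_1>0$ its normalized ground state. The target is the ground state solution $\psi_1(t)=e^{-\lambda_1t}\varphi_1$.

By a theorem of Ball, Marsden and Slemrod \cite{bms}, such a system is not exactly controllable in $L^2(0,1)$, so one has to aim at particular trajectories. Cannarsa and Urbani \cite{cu}, using the abstract result of \cite{acu1}, proved that \eqref{eq:u} is locally stabilizable to $\psi_1$ at a doubly exponential rate when $\alpha<3/2$. Alabau-Boussouira, Cannarsa and Urbani also obtained exact controllability in an abstract setting. We recall their result for the ground state.

\begin{thm}[{\cite[Theorem 1.1]{acu2}}]\label{thm:acu}
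Let $A$ be a self-adjoint accretive operator with compact resolvent on a Hilbert space, and let $B$ be bounded. Assume that $y'+Ay+p(t)B\varphi_1=0$ is null controllable in any time $T$, with cost at most $e^{C/T}$ for small $T$. Then there is $C'>0$ such that, if $T\le1$ and $\|u_0-\varphi_1\|<e^{-C'/T}$, some $p\in L^2(0,T)$ steers $u'+Au+p(t)Bu=0$ from $u_0$ to $\psi_1(T)$.
\end{thm}

Related local results can be found in \cite{bm,mar}. The controls of the linearized system solve a moment problem, and the lower bounds for biorthogonal families in \cite{gui,cmv} show that their cost is indeed exponential. Moreover, Theorem~\ref{thm:acu} gives no information on a fixed $u_0\ne\varphi_1$ as $T\to0$. For a nonlinear heat equation on the circle with five scalar controls, Duca, Pozzoli and Urbani \cite{dpu} reach the ground state in arbitrarily short time from every positive state in $H^3$. Their theorem gives no rate for the cost.

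Our purpose is to find the true cost for \eqref{eq:u}. We prove in Theorem~\ref{thm:main} that every $u_0$ which is positive on a set of positive measure can be steered to $\psi_1(T)$ with
\[
\|p\|_{L^\infty(0,T)}\le CT^{-4},\qquad 0<T\le1.
\]
Conversely, if $\log(u_0/\varphi_1)$ is a bounded function which is not a multiple of $x^{2-\alpha}$, then every successful control satisfies
\[
\|p\|_{L^1(0,T)}\ge cT^{-3}
\]
for small $T$. For such data the two bounds determine the cost in every $L^q$ norm, up to constants.

The exponent has the following origin. Because of the special form of the potential, \eqref{eq:u} is equivalent to a free radial heat equation in a moving domain $r<L(s)$. The new time $s$ is related to the old one by $dt=ds/L^2$, so $s$ runs fast while the boundary is far away. We show that, when a time $\sigma$ remains before the ground state is reached, the boundary has to come back at intervals of order $\sigma^2$, and that this frequency is also sufficient. About $1/T$ returns must then be made in time $T$. Each takes a time of order $T^2$ and needs a control of size $T^{-4}$.

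Several ideas come from earlier work. The change of variables is of Appell type, and its Schr\"odinger version is used in control theory in \cite{bea}. Beauchard and Pozzoli \cite{bp} used a quadratic potential to contract time, and obtained small-time approximate controllability for Schr\"odinger equations on $\RR^n$. The approximation of an absorbing boundary by one that acts at discrete times is classical, see for instance \cite{bgk}. We also use the product formula approach to log-concavity of \cite{bl}, and the Gaussian weights of parabolic unique continuation \cite{poon,esc}. The main new steps are Proposition~\ref{prop:local}, which achieves exact control with a boundary far from any linear regime, and the estimate of Proposition~\ref{prop:rigid}, which holds whatever the size of the control.

Section 2 contains the change of variables and three auxiliary lemmas. The main theorem and its proof are in Section 3.

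\section{Preliminaries}

The letters $c,C$ denote positive constants which, unless otherwise stated, depend only on $\alpha$. We write $F\asymp G$ for $cG\le F\le CG$.

\subsection{Reduction to a Bessel operator}

Let $X=L^2(0,1)$. We refer to \cite[Section 2]{cu} for the domain of $A$. For $u_0\in X$ and $p\in L^1(0,T)$, problem \eqref{eq:u} has a unique mild solution $u(\cdot\,;u_0,p)\in C([0,T];X)$, which depends continuously on $(u_0,p)$. Set
\[
\nu=\frac{|1-\alpha|}{2-\alpha},\qquad k_\alpha=\frac{2-\alpha}{2},\qquad d=2\nu+2\ge2,
\]
and let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_\nu$. The eigenvalues of $A$ are $k_\alpha^2j_k^2$, and an orthonormal basis of eigenfunctions is (see \cite{cu,gue})
\[
\varphi_k(x)=\frac{\sqrt{2k_\alpha}}{|J_\nu'(j_k)|}\,x^{(1-\alpha)/2}J_\nu(j_kx^{k_\alpha}).
\]
The substitution $r=x^{k_\alpha}$, $u(x)=\sqrt{k_\alpha}\,x^{(1-\alpha)/2}r^\nu U(r)$ is an isometry of $X$ onto $H=L^2((0,1),r^{d-1}dr)$. It sends $\varphi_k$ to $\Phi_k(r)=\sqrt2\,|J_\nu'(j_k)|^{-1}r^{-\nu}J_\nu(j_kr)$. After multiplying $t$ and $p$ by constants, \eqref{eq:u} becomes
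\begin{equation}\label{eq:U}
U_t-\Delta U+p(t)r^2U=0,\quad U(t,1)=0,\quad U(0)=U_0,\qquad \Delta:=\partial_r^2+\frac{d-1}{r}\partial_r .
\end{equation}
All proofs are carried out for \eqref{eq:U}. We write $\Phi=\Phi_1$, $\lambda=j_1^2$, and $\langle F,G\rangle=\int FG\,r^{d-1}dr$. Recall that $\Delta\Phi_k=-j_k^2\Phi_k$, $|\Phi_k'(1)|=\sqrt2j_k$, $\inf_k(j_{k+1}-j_k)>0$, and $\Phi\asymp1-r$ on $[0,1]$.

The operator $\Delta$ on the half-line generates a Bessel process $R$, which does not visit $0$ at positive times \cite[Chapter XI]{ry}. If $R_0=r$, then $R_\theta=r+W_\theta+(d-1)\int_0^\theta R^{-1}$, where $W$ is a Brownian motion with $\EE W_\theta^2=2\theta$. Since $R$ is a submartingale and $\EE_rR_\theta^2=r^2+2d\theta$, we have
\begin{equation}\label{eq:bes}
R_{\theta'}-R_\theta\ge W_{\theta'}-W_\theta\ \ (\theta'\ge\theta),\qquad \EE_r(R_\theta-r)^2\le2d\theta,\qquad \PP_r\Big(\max_{[0,\theta]}R\ge r+1\Big)\le2d\theta .
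\end{equation}
The transition density with respect to $\rho^{d-1}d\rho$ is
\[
G_\theta(r,\rho)=\frac{(r\rho)^{-\nu}}{2\theta}\,e^{-(r^2+\rho^2)/4\theta}\,\mathcal I_\nu\Big(\frac{r\rho}{2\theta}\Big),
\]
where $\mathcal I_\nu$ is the modified Bessel function. Hence $G_\theta\le C\theta^{-d/2}$, and
\begin{equation}\label{eq:gauss}
G_\theta(r,\rho)\asymp\theta^{-1/2}e^{-(r-\rho)^2/4\theta}\qquad\text{for }r,\rho\in[\tfrac14,2],\ \theta\le1 .
\end{equation}
We call $w$ \emph{caloric} if it is a smooth function of $(s,r^2)$ and $w_s=\Delta w$. If $w$ is caloric in the box $\{|s-\bar s|<\rho^2,\ |r-\bar r|<\rho,\ r\ge0\}$, then
\begin{equation}\label{eq:int}
\rho|w_r(\bar s,\bar r)|+\rho^2|w_s(\bar s,\bar r)|\le C\sup|w| .
\end{equation}
By scaling one may take $\rho=1$. The estimate is classical for $\bar r\ge\frac14$. For $\bar r<\frac14$ it follows by writing a cutoff of $w$ as the $G$-potential of a source supported away from $(\bar s,\bar r)$.

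\subsection{The control as a moving boundary}

Let $L\in W^{2,1}(s_0,s_1)$ be positive, and set
\begin{equation}\label{eq:lens}
t(s)=\int_{s_0}^sL^{-2},\qquad p(t(s))=-\tfrac14L^3L'',\qquad U(t(s),r)=L^{d/2}e^{LL'r^2/4}\,v(s,Lr).
\end{equation}
Then $U$ solves \eqref{eq:U} if and only if
\begin{equation}\label{eq:v}
v_s=\Delta v\quad\text{for }r<L(s),\qquad v(s,L(s))=0 .
\end{equation}
Indeed, \eqref{eq:v} means that $\tilde v(t,r)=v(s,Lr)$ solves $\tilde v_t=\Delta\tilde v+LL'r\tilde v_r$, and the factor in \eqref{eq:lens} replaces the drift by the potential $pr^2$. The function $m=1/L$ of the variable $t$ satisfies
\begin{equation}\label{eq:m}
m''=4pm,\qquad ds=dt/m^2 .
\end{equation}
Conversely, any positive solution of \eqref{eq:m} defines a boundary $L$ associated with $p$. We call $t(s_1)$ the \emph{duration} of $L$.

We always extend $v$ by zero for $r\ge L(s)$. Since $|U(t)|\le e^{\|p\|_{L^1}}e^{t\Delta}|U_0|$, for $s>s_0$ the function $v$ is locally bounded and vanishes continuously on the boundary. It\^o's formula gives
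\begin{equation}\label{eq:fk}
v(s,r)=\EE_r\big[v(s-\delta,R_\delta)\,;\ R_\theta<L(s-\theta)\text{ for all }\theta\in[0,\delta]\big],
\end{equation}
as well as the comparison principle, with no condition at $r=0$. The potential representation used for \eqref{eq:int} shows that $v$ is caloric in $\{s>s_0,\ 0\le r<L(s)\}$.

If $v\ge0$, then $v$ is a subsolution on the whole half-line. If in addition $L\in W^{2,\infty}$, the flux $\kappa(s)=-L^{d-1}v_r(s,L(s)^-)$ is nonnegative and integrable, and for every Lipschitz function $\phi$
\begin{equation}\label{eq:flux}
\frac{d}{ds}\langle v,\phi\rangle=\langle v,\phi_s\rangle-\langle v_r,\phi_r\rangle-\kappa(s)\,\phi(s,L(s)).
\end{equation}
Whenever $s\le0$ we write $\sigma=-s$.

\subsection{Log-concavity}

\begin{lem}\label{lem:lc}
If $U_0=\Phi$ and $p\in L^1(0,T)$, then $U(t,\cdot)$ is a log-concave function of $\xi=r^2$ for every $t$.
\end{lem}

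\begin{proof}
The function $\Phi=\Phi(0)\prod_k(1-\xi j_1^2/j_k^2)$ is log-concave for $\xi\in[0,1]$. Sampling the path at dyadic times in the Feynman--Kac formula for \eqref{eq:U}, we see that $U(t)$ is a pointwise limit of functions obtained from $\Phi$ by finitely many operations of two kinds. The first is multiplication by $\one_{\{\xi\le1\}}e^{a\xi}$, which preserves log-concavity. The second is the integral operator $G_\delta$.

Let $F$ be log-concave with compact support. Up to positive factors depending on one variable, $G_\delta(r,\rho)$ is a power series in $r^2\rho^2$ with positive coefficients, hence a totally positive kernel. Such a kernel does not increase the number of sign changes, and it preserves the order of the signs when it preserves their number \cite[Chapter 5, Theorem 3.1]{kar}. For $b>0$, the function $F-be^{a\xi}$ does not take the signs $+,-,+$ in this order. For $a<1/4\delta$ the same is therefore true of its image
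\[
G_\delta F-b(1-4a\delta)^{-d/2}e^{a'\xi},\qquad a'=\frac{a}{1-4a\delta}.
\]
Thus $e^{-a'\xi}G_\delta F$ is quasi-concave for every $a'>-1/4\delta$. For $a'\le-1/4\delta$ it is nondecreasing, by the formula for the kernel. Quasi-concavity for all real $a'$ is equivalent to the log-concavity of $G_\delta F$.
\end{proof}

\subsection{A sampling inequality}

Consider a finite sum $f(\sigma)=\sum_ka_ke^{-j_k^2\sigma}$. Since the $j_k$ are uniformly separated, the bounds on biorthogonal families in \cite[Theorem 2.4]{cmv} (see also \cite[Section 4]{acu2}) give
\[
|a_k|\le e^{Cj_k+C/\delta}\|f\|_{L^2(0,\delta)},\qquad 0<\delta\le1 .
\]
Apply this on $(0,\delta/8)$ to $\sigma\mapsto\int_{\sigma+\delta/4}^{\sigma+3\delta/8}f$. The $k$-th coefficient of this function has modulus at least $\frac\delta8e^{-3j_k^2\delta/8}|a_k|$. Summing over $k$, we obtain
\begin{equation}\label{eq:obs}
\sum_k|a_k|e^{-j_k^2\delta}\le e^{C/\delta}\int_{\delta/4}^{\delta/2}|f|,\qquad0<\delta\le1 .
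\end{equation}
The next lemma, of Plancherel--P\'olya type, says that on average $f$ varies only on the scale $\sigma^2$.

\begin{lem}\label{lem:samp}
Let $f^*(\sigma)=\sup\{|f(z)|:z\in\mathbb C,\ |z-\sigma|\le\sigma^2/16\}$. If $\eta>0$ is nondecreasing and $\eta(2\sigma)\le16\eta(\sigma)$, then
\[
\int_0^1\eta f^*\le C\int_0^1\eta|f| ,
\]
where $C$ does not depend on $f$ or $\eta$.
\end{lem}

\begin{proof}
For $\delta\le\frac12$ set $\mathcal A=\int_{\delta/16}^{5\delta/4}|f|$ and $\mathcal N(z)=\int_{\delta/2}^\delta|f(\sigma+z)|\,d\sigma$. In the disc $|z|\le\delta/4$, the function $\log\mathcal N$ is subharmonic, and $\mathcal N\le e^{C/\delta}\mathcal A$ by \eqref{eq:obs}. On the real diameter $\mathcal N\le\mathcal A$. The two-constants theorem in each half-disc gives
\[
\mathcal N(z)\le\mathcal A\,e^{C|\operatorname{Im}z|/\delta^2}\qquad\text{for }|z|\le\delta/8 .
\]
By the mean value inequality, $\int_{\delta/2}^\delta f^*$ is at most a constant times the average of $\mathcal N$ over $|z|\le\delta^2/8$, hence at most $C\mathcal A$. On $[\frac12,1]$, \eqref{eq:obs} gives directly $f^*\le C\int_{1/16}^{1/8}|f|$. Multiply by $\eta(\delta)$ and sum over $\delta=2^{-n}$, $n\ge0$.
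\end{proof}

\subsection{Caloric functions that vanish at the final time}

For $s<0$ put $Y=(1-r^2)/\sigma$, and let $D_\beta=\{s<0,\ r\ge0,\ Y>\beta\}$.

\begin{lem}\label{lem:null}
There is $\beta_0\ge1$ with the following property. Let $\beta\ge\beta_0$, and let $w$ be caloric in $D_\beta\cup\{s\ge0,\ 0\le r<1\}$, with $|w|\le1$ and $w=0$ for $s\ge0$. Let $\mathcal M(\sigma)$ be the supremum of $|w|$ over $D_\beta\cap\{s\ge-2\sigma\}$. Then
\[
|w(-\sigma,r)|\le C\sigma+C\beta^{-1/4}\mathcal M(\sigma)\qquad\text{whenever }Y\ge\beta+\beta^{1/4}.
\]
\end{lem}

\begin{proof}
In $D_\beta$ we have $\sigma<1/\beta$, $|Y_r|\le2/\sigma$ and $|Y_s|\le\sigma^{-2}$. Hence \eqref{eq:int} gives $|w_r|\le C/\sigma$ where $Y\ge\beta+1$.

\step{Step 1.} We first show that
\begin{equation}\label{eq:crude}
|w|\le C\sigma^{-2}e^{-(Y-\beta)/(4d+8)}\quad\text{in }D_\beta .
\end{equation}
Let $\tilde w=\chi(Y-\beta)w$, where $\chi$ is smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Then $F=\tilde w_s-\Delta\tilde w$ is supported in $\{\beta+1\le Y\le\beta+2\}$ and $|F|\le C\sigma^{-2}$. Set $\mathcal G_\sigma=\sigma^{-d/2}e^{-r^2/4\sigma}$ and $\|F\|_\sigma^2=\langle F(-\sigma)^2,\mathcal G_\sigma\rangle$. With $n=2+d/4$,
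\[
\|F\|_\sigma\le C\sigma^{-n}e^{\beta/8-1/(8\sigma)} .
\]
The normalized Laguerre polynomials $e_k$ of order $\nu$ in the variable $r^2/4\sigma$, $k\ge0$, form an orthonormal basis for this norm. Moreover $\sigma^{-k}e_k\mathcal G_\sigma$ is a constant multiple of $\partial_\sigma^k\mathcal G_\sigma$, so it solves the adjoint heat equation. The coefficients of $\tilde w$ and $F$ in this basis therefore satisfy
\[
\frac{d}{d\sigma}\big(\sigma^{-k}\tilde w_k\big)=-\sigma^{-k}F_k .
\]
The function $\sigma^{-k}\tilde w_k$ vanishes at $\sigma=1$. It also tends to $0$ as $\sigma\to0$, because $w$ vanishes to infinite order at $s=0$ for $r\le\frac12$, and $\mathcal G_\sigma$ is exponentially small for $r\ge\frac12$. Given $\gamma\in\RR$, integrate from $0$ when $k\le\gamma$ and from $1$ when $k>\gamma$. Minkowski's inequality yields
\[
\|\tilde w\|_\sigma\le\int_0^1(\sigma/\sigma')^\gamma\,\|F\|_{\sigma'}\,d\sigma' .
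\]
Take $\gamma=1/(8\sigma)-n$. The function $\sigma'\mapsto(\sigma/\sigma')^{1/(8\sigma)}e^{-1/(8\sigma')}$ is maximal at $\sigma'=\sigma$. Thus $\|\tilde w\|_\sigma\le C\sigma^{-n}e^{\beta/8-1/(8\sigma)}$, that is,
\[
\langle\tilde w^2,e^{(Y-\beta)/4}\rangle\le C\sigma^{-4}.
\]
If $Y\ge\beta+3$ and $|w(s,r)|=a$, then $|\tilde w(s,\cdot)|\ge a/2$ on $[r,r+ca\sigma]$. Hence $a^{d+2}\sigma^de^{(Y-\beta)/4}\le C\sigma^{-4}$, which gives \eqref{eq:crude}. For $Y<\beta+3$, \eqref{eq:crude} is trivial.

\step{Step 2.} Fix a point $(-\bar\sigma,\bar r)$ at which $Y\ge\beta+\beta^{1/4}$. Let $K=5(4d+8)$, $\Lambda=K\log(1/\bar\sigma)$ and $\mathcal M=\mathcal M(\bar\sigma)$. If $Y\ge\beta+\Lambda$ at this point, \eqref{eq:crude} gives $|w|\le C\bar\sigma^3$ and we are done.

Otherwise $\beta\le\Lambda^4$. Define $r_1<\bar r$ by $Y(-\bar\sigma,r_1)=\beta+\Lambda$, and let $J=\{|s+\bar\sigma|\le\bar\sigma^{3/2}\}$. If $\beta_0$ is large, then $\bar\sigma$ is small. So $\bar r-r_1\le\Lambda\bar\sigma$, and for each $r\in[r_1,\bar r]$ the function $Y(\cdot,r)$ varies by at most $C\Lambda^4\bar\sigma^{1/2}\le1$ on $J$. We use \eqref{eq:crude}, and \eqref{eq:int} with $\rho=c\bar\sigma$ and with $\rho=c\beta^{1/4}\bar\sigma$, to get
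\[
|w|+\bar\sigma|w_r|\le C\bar\sigma^3\ \text{ on }J\times\{r_1\},\qquad|w_s|\le C\beta^{-1/2}\bar\sigma^{-2}\mathcal M\ \text{ on }J\times\{\bar r\}.
\]
Choose now a smooth $\chi(s)$ supported in $J$, with $0\le\chi\le1$, $\chi(-\bar\sigma)=1$ and $|\chi'|\le C\bar\sigma^{-3/2}$. Fix a Schwartz function $\varrho$ with integral $1$ and Fourier transform supported in $[-1,1]$. Put
\[
\Omega=(4K\bar\sigma)^{-2},\qquad z=\big(\Omega\varrho(\Omega\,\cdot)\big)*(\chi w),
\]
the convolution being in $s$. Below, $\|\cdot\|$ is the supremum over $s\in\RR$. Bernstein's inequality $\|z_s\|\le\Omega\|z\|$ gives $\|\Delta z\|\le\Omega\|z\|+C\bar\sigma^{-3/2}\mathcal M$ for $r\in[r_1,\bar r]$. Integrating $(r^{d-1}z_r)_r=r^{d-1}\Delta z$, we see that $E(r)=\|z\|+\Omega^{-1/2}\|z_r\|$ satisfies
\[
E(r)\le C\bar\sigma^3+\sqrt\Omega\int_{r_1}^r\big(E+C\bar\sigma^{1/2}\mathcal M\big).
\]
Since $e^{\sqrt\Omega(\bar r-r_1)}\le\bar\sigma^{-1/4}$, Gronwall's lemma gives $E(\bar r)\le C\bar\sigma+C\bar\sigma^{1/4}\mathcal M$. Finally, at $r=\bar r$,
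\[
\|z-\chi w\|\le C\Omega^{-1}\|(\chi w)_s\|\le C(\beta^{-1/2}+\bar\sigma^{1/2})\mathcal M .
\]
The lemma follows because $\bar\sigma<1/\beta$.
\end{proof}

\section{Main result}

For $u_0\in X$, $T>0$ and $q\in[1,\infty]$, define the cost
\[
\mathcal C_q(T,u_0)=\inf\big\{\|p\|_{L^q(0,T)}:\ u(T;u_0,p)=\psi_1(T)\big\},\qquad\inf\emptyset=+\infty .
\]

\begin{thm}\label{thm:main}
Let $\alpha\in[0,2)$.
\begin{enumerate}
\item[(i)] Let $u_0\in X$ be positive on a set of positive measure. There is $C=C(\alpha,u_0)$ such that
\[
\mathcal C_q(T,u_0)\le C\,T^{-4+1/q}\qquad\forall\,T\in(0,1],\ \forall\,q\in[1,\infty].
\]
The same constant can be used for all data in a neighbourhood of $u_0$ in $X$.
\item[(ii)] Let $u_0=e^g\varphi_1$, where $g\in L^\infty(0,1)$ is not of the form $ax^{2-\alpha}$, $a\in\RR$. There are $c,T_0>0$, depending on $\alpha$ and $g$, such that
\[
\mathcal C_q(T,u_0)\ge c\,T^{-4+1/q}\qquad\forall\,T\in(0,T_0],\ \forall\,q\in[1,\infty].
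\]
\end{enumerate}
\end{thm}

The assumption in (i) is necessary, since nonpositive data remain nonpositive. Some data must be excluded in (ii), since $\mathcal C_q(T,\varphi_1)=0$. We claim no lower bound for data outside the class in (ii), and no result for potentials other than $x^{2-\alpha}$.

\begin{cor}
Let $\alpha\in[0,2)$.
\begin{enumerate}
\item[(a)] For each sufficiently small $\rho>0$, $\ \sup_{\|u_0-\varphi_1\|\le\rho}\mathcal C_2(T,u_0)\asymp T^{-7/2}$ as $T\to0$, with constants depending on $\alpha$ and $\rho$.
\item[(b)] For $u_0$ as in (ii), let $T^*(M)$ be the infimum of the times in which $\psi_1$ can be reached with $|p|\le M$. Then $T^*(M)\asymp M^{-1/4}$ as $M\to\infty$, with constants depending on $\alpha$ and $u_0$.
\end{enumerate}
\end{cor}

\begin{proof}
For (a), apply (i) to $\varphi_1$ and (ii) to $(1+\rho)\varphi_1$. Part (b) is the case $q=\infty$ of the theorem.
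\end{proof}

By H\"older's inequality, it suffices to prove (i) for $q=\infty$ and (ii) for $q=1$. The first takes Sections \ref{sec:exc}--\ref{sec:up} and the second Section \ref{sec:low}.

\subsection{Excursions of the boundary}\label{sec:exc}

Let $\ell\in W^{2,\infty}$ be a positive boundary and let $\tau\in(0,1)$. To \emph{insert an excursion} on an interval $[s',s'+\delta]$ means to replace $\ell$ there by
\[
L=(\ell^2+Q-1)^{1/2},\qquad Q(s)=\Big(1+\frac{\delta^2}{\pi^2\tau^4}\sin^2\frac{\pi(s-s')}{\delta}\Big)^{1/2}.
\]
Then $L\ge\ell$. At the two endpoints, which we call \emph{nodes}, $L=\ell$ and $L'=\ell'$. Differentiating $Q^2$ gives $|Q'|\le\tau^{-2}$ and $|QQ''|\le2\tau^{-4}$. Moreover $L^2\asymp Q$ and $L^3L''=\frac12L^2(L^2)''-\frac14((L^2)')^2$. Hence, with constants depending only on $\min\ell$ and $\max\ell$,
\begin{equation}\label{eq:exc}
\begin{aligned}
|L^3L''|&\le C\big(\tau^{-4}+(1+\delta\tau^{-2})(|\ell''|+\ell'^2)\big),\\
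\int_{s'}^{s'+\delta}L^{-2}&\le C\tau^2\operatorname{arsinh}(\delta\tau^{-2})\le C\tau^{3/2}\delta^{1/4}.
\end{aligned}
\end{equation}

Each positive $\ell\in W^{2,\infty}(0,S)$ defines a control by \eqref{eq:lens}, hence a propagator $U(0)\mapsto U(t(S))$ of \eqref{eq:U}, which is bounded from $H$ to $L^\infty(0,1)$. Let $\mathcal P$ be the set of finite products of such propagators. It contains the propagator of every piecewise constant control, because \eqref{eq:m} has positive solutions on short intervals.

\begin{lem}\label{lem:acc}
Let $P\in\mathcal P$ and $\gamma>0$. There is $C=C(P,\gamma)$ such that, for every $\tau\in(0,1)$, some control of duration at most $C\tau$, with $|p|\le C\tau^{-4}$, has a propagator within $\gamma$ of $P$ in $\mathcal L(H,L^\infty)$.
\end{lem}

\begin{proof}
It is enough to treat a single factor, defined by $\ell$. Divide $[0,S]$ into $n$ equal intervals and insert an excursion on each. For fixed $n$, \eqref{eq:exc} gives the bounds on the duration and on $p$. It remains to choose $n$ independently of $\tau$.

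The relation between $U$ and $v$ at $s=0$ and at $s=S$ is the same for $L$ as for $\ell$. By \eqref{eq:fk}, the Cauchy--Schwarz inequality and the boundedness of $G_S$, the two solutions differ at $(S,r)$, $r<\ell(S)$, by at most $C_\ell\|U_0\|_H\,\PP_r(\mathcal E)^{1/2}$. Here $\mathcal E$ is the event that $R_\theta$ stays below $L(S-\theta)$ but meets $\ell(S-\theta)$, at a first time $\theta_0\le S$.

Fix $\delta>0$. If $\theta_0>S-\delta$, then \eqref{eq:bes} gives
\[
\ell(0)-\|\ell'\|_\infty\delta-\operatorname*{osc}_{[S-\delta,S]}W\le R_S<\ell(0).
\]
Since $G_S$ is bounded, the probability of this tends to $0$ with $\delta$, uniformly in $r$.

If $\theta_0\le S-\delta$, the process $W_{\theta_0+\theta}-W_{\theta_0}-\|\ell'\|_\infty\theta$ is negative whenever $S-\theta_0-\theta$ is a node. So there is no closed subinterval of $[0,\delta]$ of length $S/n$ on which it is positive. By the strong Markov property it is a Brownian motion with drift, which almost surely takes positive values on $(0,\delta)$. The probability of this case therefore tends to $0$ as $n\to\infty$, uniformly in $r$ and $\tau$.
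\end{proof}

\subsection{Exact control near the ground state}

The next statement is the core of the upper bound. Unlike the neighbourhood in Theorem~\ref{thm:acu}, its neighbourhood does not shrink with the control time.

\begin{prop}\label{prop:local}
There are $\delta_0,\tau_0,C>0$ such that, if $\tau\le\tau_0$ and $\|U_0-\Phi\|_\infty\le\delta_0$, then some control of duration $t_1\le C\tau$, with $|p|\le C\tau^{-4}$, gives $U(t_1)=e^{-\lambda(1+t_1)}\Phi$.
\end{prop}

We use parameters $0<\eps\le\vartheta\le\frac1{100}$ and $n\in\NN$, which will be fixed in terms of $d$ only. For $\tau\in(0,1)$ and $i\ge0$ set
\[
\sigma_i=\frac1{1+i\vartheta},\qquad I_i=[-\sigma_i,-\sigma_{i+1}],\qquad\eta(\sigma)=\frac{\eps\sigma^4}{(\sigma+\tau)^3},\qquad\eta_i=\eta(\sigma_{i+1}).
\]
The cells $I_i$ cover $[-1,0)$ and have length $|I_i|=\vartheta\sigma_i\sigma_{i+1}\le\sigma_{i+1}^2$. The weight $\eta$ satisfies the assumptions of Lemma~\ref{lem:samp}, and
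\begin{equation}\label{eq:eta}
0\le\eta'\le\eps,\qquad\eta_i\le\eta\le1.05\,\eta_i\ \text{ on }I_i,\qquad\eta_i^2\le\eps|I_i| .
\end{equation}
Fix $\zeta\in C_c^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[\frac14,\frac34]$. For a sequence $b\in[-1,1]^\NN$ let $\ell(0)=1$ and
\[
\ell(s)=1+b_i\,\eta_i\,\zeta\Big(\frac{s+\sigma_i}{|I_i|}\Big),\qquad s\in I_i .
\]
Divide every cell with $\sigma_{i+1}\ge\tau$ into $n$ equal intervals, and insert an excursion on each. This defines a boundary $L=L_b\in W^{2,\infty}(-1,0)$, with $L=1$ and $L'=0$ at both endpoints. In particular $U=v$ at these two times.

Let $t_b$ be the duration of $L_b$. The associated control satisfies
\begin{equation}\label{eq:budget}
t_b\le C_{\vartheta,n}\,\tau,\qquad|p|\le C_{\vartheta}\,\tau^{-4}.
\end{equation}
Indeed, $|\ell''|+\ell'^2\le C_\vartheta(\sigma_{i+1}+\tau)^{-3}$ on $I_i$, so the second bound follows from \eqref{eq:exc}. The cells without excursions lie in $[-2\tau,0]$. By \eqref{eq:exc}, the others contribute to $t_b$ at most
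\[
Cn\tau^{3/2}\sum_{\sigma_{i+1}\ge\tau}\sigma_{i+1}^{1/2}\le Cn\vartheta^{-1}\tau .
\]

Seen from the fixed interval $(0,1)$, the moving boundary acts as a source. We describe it by
\[
h^+(s)=v(s,1),\qquad h^-(s)=\kappa(s)\,y(L(s))\,\one_{\{L(s)<1\}},\qquad\text{where }y(r)=\int_r^1\rho^{1-d}d\rho .
\]
The next lemma says that $b_i=\pm1$ imposes the sign of the net source on $I_i$, whatever the other coordinates of $b$ are.

\begin{lem}\label{lem:cell}
There are $c,C,\eps_0>0$, depending only on $d$, such that the following holds for $\eps\le\eps_0$, $n\ge n_0(\eps)$, and all $\tau$, $b$, $i$.
\begin{enumerate}
\item[(a)] If $0\le v(-1)\le\Phi+\eps$ on $(0,1)$, then $\int_{I_i}(h^++h^-)\le C\eta_i|I_i|$.
\item[(b)] If $v(-1)=\Phi$ and $b_i=\pm1$, then $\pm\int_{I_i}(h^+-h^-)\ge c\,\eta_i|I_i|$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\gamma=64/(n\eps^2)$. In a cell with excursions we have $\eta_i\ge\eps\sigma_{i+1}/8$, so consecutive nodes are at distance at most $\gamma\eta_i^2$.

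\step{Step 1.} Under the assumption of (a), we claim that
\begin{equation}\label{eq:upb}
v\le C\big((1-r)_++\eta\big).
\end{equation}
Let $\Gamma(s)=(1+3\eta)^{1/2}\ge\ell(s)$ and $Z=\Gamma^2-r^2$. Let $\Lambda$ be the supremum of $v/\eta$ over $\{r\ge\Gamma(s)\}$. It is finite, since in this region $v$ is bounded, and vanishes outside finitely many cells. Both $Z$ and $Z+\eta$ are supersolutions by \eqref{eq:eta}, and $v(-1)\le CZ(-1)$ on $(0,1)$ because $\eta(1)\ge\eps/8$. Hence
\begin{equation}\label{eq:comp}
v\le CZ+\Lambda(Z+\eta)\qquad\text{for }r\le\Gamma(s).
\end{equation}
Suppose that $r\ge\Gamma(s)$ and $v(s,r)>0$. Then $s$ lies inside an excursion, which starts at a node $s'=s-\delta$ with $\delta\le\gamma\eta_i^2$. The function $v(s')$ vanishes beyond $\Gamma(s')$, and $\Gamma(s')\le r+2\eps\delta$. By \eqref{eq:fk}, \eqref{eq:bes} and \eqref{eq:comp},
\[
v(s,r)\le C(1+\Lambda)\,\EE(2\eps\delta-W_\delta)_++1.05\,\Lambda\eta_i\,\PP(W_\delta\le2\eps\delta)\le\big(C(1+\Lambda)\sqrt\gamma+\tfrac34\Lambda\big)\eta_i .
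\]
Thus $\Lambda\le1$ if $\gamma$ is small, and \eqref{eq:upb} follows.

\step{Step 2: proof of (a).} By \eqref{eq:upb}, $h^+\le C\eta_i$ on $I_i$. Let $\chi(r)$ be a cutoff equal to $1$ for $|r-1|\le\eta_i$ and to $0$ for $|r-1|\ge2\eta_i$, with $|\Delta\chi|\le C\eta_i^{-2}$. By \eqref{eq:flux} and \eqref{eq:upb},
\[
\int_{I_i}\kappa\,\chi(L)\le\int_{I_i}\langle v,\Delta\chi\rangle+C\eta_i^2\le C|I_i| .
\]
Since $L\ge1-\eta_i$ on $I_i$, we have $h^-\le C\eta_i\kappa\chi(L)$, and (a) follows.

\step{Step 3.} From now on $v(-1)=\Phi$. We claim that
\begin{equation}\label{eq:lowb}
v\ge c\,(1-r^2-2\eta).
\end{equation}
Let now $Z=1-r^2-2\eta$. The set $\{Z>0\}$ is contained in $\{r<\ell(s)\}$, and in this set
\[
(\partial_s-\Delta)(Z+dZ^2)=(1+2dZ)(2\eta'+2d)-8dr^2\le KZ,\qquad K=4d^2+10d,
\]
because $r^2\ge\frac12-Z$. So $ce^{-K(s+1)}(Z+dZ^2)$ is a subsolution, and for small $c$ it lies below $\Phi$ at $s=-1$. This proves \eqref{eq:lowb}.

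In the last two steps, $I_i'$ denotes the third quarter of $I_i$.

\step{Step 4: the case $b_i=1$.} Here $h^-=0$ on $I_i$, and $L\ge\rho:=1+\eta_i$ on the middle half of $I_i$. At the left endpoint $s'$ of this middle half, \eqref{eq:lowb} gives $v(s',r)\ge c\Phi(r/\rho)-C\eta_i$ for $r<\rho$. For $s\in I_i'$ we have $\delta=s-s'\ge|I_i|/4$. Keeping in \eqref{eq:fk} only the paths that stay below $\rho$, we get
\[
h^+(s)\ge ce^{-\lambda\delta/\rho^2}\Phi(1/\rho)-C\eta_i\,\PP\Big(\max_{[0,\delta]}W<\eta_i\Big)\ge(c-C\sqrt\eps)\,\eta_i .
\]
This gives (b) if $\eps_0$ is small.

\step{Step 5: the case $b_i=-1$.} Let $\varpi$ be the probability that there is no closed subinterval of $[0,1]$ of length $\gamma$ on which $W$ is positive. Then $\varpi\to0$ as $\gamma\to0$. We claim that
\begin{equation}\label{eq:small}
v(s,r)\le C\sqrt\varpi\,\eta_i\qquad\text{if }[s-\eta_i^2,s]\subset I_i\text{ and }\ell\le r\text{ on }[s-\eta_i^2,s].
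\end{equation}
If the cell has no excursions, then $v(s,r)=0$. Otherwise use \eqref{eq:fk} with $\delta=\eta_i^2$. By \eqref{eq:bes}, a surviving path has $W_\theta<0$ whenever $s-\theta$ is a node. By scaling, survival has probability at most $\varpi$. Moreover $\EE_r\,v(s-\delta,R_\delta)^2\le C\eta_i^2$ by \eqref{eq:upb}. The Cauchy--Schwarz inequality gives \eqref{eq:small}.

Since $\ell\le1$ on $I_i$, estimates \eqref{eq:eta}, \eqref{eq:upb} and \eqref{eq:small} imply
\[
\int_{I_i}h^+\le C(\eps+\sqrt\varpi)\,\eta_i|I_i| .
\]
Let $r_1=1-4\eta_i$, $r_2=1-\eta_i$ and $r_3=1-\eta_i/2$. Let $\chi$ be the continuous function that vanishes outside $(r_1,r_3)$, equals $1$ at $r_2$, and is an affine function of $y(r)$ on $[r_1,r_2]$ and on $[r_2,r_3]$. For $s\in I_i'$, \eqref{eq:lowb} gives $v(s,r_1)\ge c\eta_i$, and \eqref{eq:small} applies at $r_2$. Therefore
\[
-\langle v_r,\chi_r\rangle=\frac{v(s,r_1)-v(s,r_2)}{y(r_1)-y(r_2)}+\frac{v(s,r_3)-v(s,r_2)}{y(r_2)-y(r_3)}\ge c-C\sqrt\varpi .
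\]
Since $0\le\langle v,\chi\rangle\le C\eta_i^2$, \eqref{eq:flux} yields $\int_{I_i'}\kappa\chi(L)\ge(c-C\sqrt\varpi-C\eps)|I_i|$. Finally $h^-\ge\frac12\eta_i\kappa\chi(L)$. So (b) holds if $\eps_0$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
For $N\ge1$ and $a\in\RR^N$ set
\[
\phi(s,r)=-\sum_{k\le N}a_ke^{-j_k^2\sigma}\frac{\Phi_k(r)}{\Phi_k'(1)},\qquad f(\sigma)=-\phi_r(s,1)=\sum_{k\le N}a_ke^{-j_k^2\sigma},\qquad[f]=\sum_i\eta_i|I_i|\,|f(\sigma_i)| .
\]
The constants in Steps 1 and 2 depend only on $d$.

\step{Step 1: discretization.} Let $f_i^*=\sup\{|f(z)|:|z-\sigma_i|\le\sigma_i^2/32\}$. For $s\in I_i$ we have $|\sigma-\sigma_i|\le\vartheta\sigma_i^2$. Hence $f_i^*\le f^*(\sigma)$ and, by Cauchy's estimates,
\begin{equation}\label{eq:cauchy}
|f^{(l)}(\sigma)|\le l!\,(50/\sigma_i^2)^lf_i^*,\qquad|f(\sigma)-f(\sigma_i)|\le50\,\vartheta f_i^* .
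\end{equation}
By Lemma~\ref{lem:samp},
\[
\sum_i\eta_i|I_i|f_i^*\le C\int_0^1\eta|f|\le C[f]+C\vartheta\sum_i\eta_i|I_i|f_i^* .
\]
If $\vartheta$ is small, the last term can be absorbed. Using also \eqref{eq:obs} with $\delta=1$, we obtain
\begin{equation}\label{eq:disc}
\sum_i\eta_i|I_i|f_i^*\le C[f],\qquad\|\phi(-1)\|_H\le C\eps^{-1}[f].
\end{equation}
In particular $a\mapsto[f]$ is a norm on $\RR^N$.

\step{Step 2: duality.} Let $v$ be as in Lemma~\ref{lem:cell}(a). Since $\phi_s+\Delta\phi=0$, formula \eqref{eq:flux} applied to $\phi\one_{\{r\le1\}}$ gives
\[
\langle v(0),\phi(0)\rangle-\langle v(-1),\phi(-1)\rangle=\int_{-1}^0\big(f(\sigma)h^+-\kappa\,\phi(s,L)\one_{\{L<1\}}\big)\,ds .
\]
Let $y_0=y$, and define $y_l$ by $\Delta y_l=y_{l-1}$, $y_l(1)=y_l'(1)=0$. Then $\phi=\sum_ly_l(r)f^{(l)}(\sigma)$, and by induction
\[
0\le y_l\le\frac{C^{l+1}(1-r)^{2l+1}}{(2l+1)!}\qquad\text{on }[\tfrac12,1].
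\]
For $s\in I_i$ and $0\le1-r\le\eta_i\le\eps\sigma_i$, \eqref{eq:cauchy} gives $|\phi(s,r)-y(r)f(\sigma_i)|\le C\vartheta\,y(r)f_i^*$. By Lemma~\ref{lem:cell}(a) and \eqref{eq:disc},
\begin{equation}\label{eq:dual}
\Big|\langle v(0),\phi(0)\rangle-\langle v(-1),\phi(-1)\rangle-\sum_if(\sigma_i)\int_{I_i}(h^+-h^-)\Big|\le C\vartheta[f].
\end{equation}
Let $P_b:v(-1)\mapsto v(0)$ be the propagator of $L_b$. For $z\in L^\infty(0,1)$, apply \eqref{eq:dual} to the data $\eps z_\pm/\|z\|_\infty$. Together with Lemma~\ref{lem:cell}(a) and \eqref{eq:disc}, this gives
\begin{equation}\label{eq:pert}
|\langle P_bz,\phi(0)\rangle|\le C\eps^{-1}\|z\|_\infty[f].
\end{equation}
Now define $b(a)$ by $b_i(a)=\max\{-1,\min\{1,f(\sigma_i)\}\}$, and apply \eqref{eq:dual} to the datum $\Phi$. We use Lemma~\ref{lem:cell}(b) on the cells where $|f(\sigma_i)|\ge1$, and Lemma~\ref{lem:cell}(a) on the others. Since $\langle\Phi,\phi(-1)\rangle=e^{-\lambda}\langle\Phi,\phi(0)\rangle$, we get
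\begin{equation}\label{eq:coer}
\langle P_{b(a)}\Phi-e^{-\lambda}\Phi,\phi(0)\rangle\ge(c-C\vartheta)[f]-C .
\end{equation}

\step{Step 3: choice of $b$.} Fix $\vartheta$ so that \eqref{eq:disc} holds and $C\vartheta\le c/2$ in \eqref{eq:coer}. Then fix $\eps$ and $n$ as in Lemma~\ref{lem:cell}. Set
\[
E(b)=e^{\lambda t_b}P_bU_0-e^{-\lambda}\Phi .
\]
The map $b\mapsto L_b$ is continuous from the compact product space $[-1,1]^\NN$ to $W^{2,1}(-1,0)$. So $t_b$, and the control as an element of $L^1$, depend continuously on $b$. Hence $E$ is continuous with values in $H$.

By \eqref{eq:budget}, the function $z=e^{\lambda t_b}U_0-\Phi$ satisfies $\|z\|_\infty\le C(\delta_0+\tau_0)$. For small $\delta_0$ and $\tau_0$, independent of $N$, \eqref{eq:pert} and \eqref{eq:coer} give
\[
\langle E(b(a)),\phi(0)\rangle\ge\tfrac c4[f]-C .
\]
The left-hand side equals $a\cdot F(a)$, where $F_k(a)=-\langle E(b(a)),\Phi_k\rangle/\Phi_k'(1)$. The continuous vector field $F$ thus points outwards on a large sphere of $\RR^N$, and it has a zero by Brouwer's theorem. So for every $N$ there is $b^N$ such that $E(b^N)$ is orthogonal to $\Phi_1,\dots,\Phi_N$. Any cluster point $b$ of $(b^N)$ satisfies $E(b)=0$. In view of \eqref{eq:budget}, the corresponding control has the required properties.
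\end{proof}

\subsection{Proof of the upper bound}\label{sec:up}

Let $U_0\in H$ be positive on a set of positive measure. We first show that $e^\lambda\Phi$ belongs to the closure of $\mathcal PU_0$ in $L^\infty$.

Let $\rho\in(0,1)$ be a Lebesgue point of $U_0$ with $U_0(\rho)>0$. As $a\to+\infty$,
\[
2a\rho\,e^{-a\rho^2}\big\langle e^{ar^2}\one_{\{r<\rho\}}U_0,\Phi\big\rangle\longrightarrow U_0(\rho)\Phi(\rho)\rho^{d-1}>0 .
\]
Both multiplications in this formula are strong limits in $H$ of elements of $\mathcal P$, as $S\to0$. For $e^{ar^2}$, use the constant control $-a/S$ on $[0,S]$. For $\one_{\{r<\rho\}}$, use the boundary $\ell(s)=1-(1-\rho)\zeta(s/S)$: by \eqref{eq:fk}, its propagator is a contraction of $H$, and on continuous data it converges pointwise for $r\ne\rho$. Hence $\mathcal PU_0$ contains a state with a positive component along $\Phi$.

Choose $p_0>0$ so large that the top eigenvalue $\tilde\lambda$ of $\Delta+p_0r^2$ in $H$ is positive, and let $\tilde\Phi>0$ be a corresponding eigenfunction. After a long free evolution we obtain $V\in\mathcal PU_0$ with $\langle V,\tilde\Phi\rangle>0$. For some $c'>0$,
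\[
e^{\lambda t''-\tilde\lambda t'}\,e^{t''\Delta}\,e^{t'(\Delta+p_0r^2)}V\longrightarrow c'\Phi\quad\text{in }L^\infty\qquad(t',t''\to\infty).
\]
Letting $t',t''\to\infty$ with $c'e^{\tilde\lambda t'-\lambda t''}=e^\lambda$ proves the claim.

Fix $P\in\mathcal P$ with $\|e^{-\lambda}PU_0-\Phi\|_\infty<\delta_0/2$. From here on $C$ may depend on $U_0$. By Lemma~\ref{lem:acc}, for all small $\tau$ there is a control of duration $t_0\le C\tau$, with $|p|\le C\tau^{-4}$, such that
\[
\|e^{\lambda(t_0-1)}U(t_0)-\Phi\|_\infty\le\delta_0
\]
for every datum in a fixed neighbourhood of $U_0$. By linearity, Proposition~\ref{prop:local} then gives $U(t_0+t_1)=e^{-\lambda(t_0+t_1)}\Phi$, where $t_0+t_1\le C\tau$. Take $\tau=\min\{\tau_1,T/C\}$, with $\tau_1$ a small fixed number, and extend the control by zero up to time $T$. This proves Theorem~\ref{thm:main}(i).\qed

\subsection{Proof of the lower bound}\label{sec:low}

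Let $U_0=e^g\Phi$, where $g$, viewed as a function of $r$, is bounded and is not a multiple of $r^2$. Let $T\le1$, and let $p\in L^1(0,T)$ be such that $U(T)=e^{-\lambda T}\Phi$. Constants may now depend on $g$, but never on $T$ or $p$.

Extend $p$ by zero for $t>T$, and let $m$ solve \eqref{eq:m} with $m(T)=1$, $m'(T)=0$. Let $t_*$ be the largest zero of $m$ in $[0,T]$, or $0$ if there is none. For $t>t_*$ set
\[
s=\int_T^tm^{-2},\qquad L=1/m,\qquad S=\int_{t_*}^Tm^{-2}\in(0,\infty].
\]
If $S<\infty$, then $m>0$ on $[0,T]$, because $m$ is of class $C^1$. Let $v$ correspond to $e^{\lambda T}U$ through \eqref{eq:lens}. Then $v\ge0$ solves \eqref{eq:v} for $s>-S$, and
\[
L=1,\qquad v=\bar v:=e^{-\lambda s}\Phi\qquad\text{for }s\ge0 .
\]
Let $v^1$ be defined in the same way, with the same control, from the datum $\Phi$. By comparison $v\asymp v^1$, and by Lemma~\ref{lem:lc} each $v^1(s,\cdot)$ is log-concave in $r^2$.

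\begin{lem}\label{lem:apriori}
There is $S_0\in(0,1)$, independent of $T$ and $p$, such that $S>S_0$ and, for $0\le\sigma\le S_0$,
\begin{equation}\label{eq:apriori}
L(s)\ge\tfrac12,\qquad v(s,\cdot)\le C\ \text{ on }[0,1],\qquad v(s,r')\le Cv(s,r)\ \text{ for }\tfrac12\le r\le r'\le1 .
\end{equation}
\end{lem}

\begin{proof}
Fix nonnegative $\chi_1,\dots,\chi_4\in C_c^\infty(0,\frac12)$ with $\langle\Phi,\chi_j\rangle=1$, whose supports are disjoint intervals ordered from left to right. Consider the condition
\begin{equation}\label{eq:boot}
L(s)\ge\tfrac12,\qquad\tfrac12\le\langle v(s),\chi_j\rangle\le2\quad(j=1,\dots,4).
\end{equation}
It implies \eqref{eq:apriori} at time $s$. Indeed, each support contains a point $r_j$ with $v^1(s,r_j)\asymp1$. By log-concavity, the values at $r_1,r_2$ bound $v^1$ from above on $[r_2,1]$, and those at $r_3,r_4$ bound it on $[0,r_3]$. For $\frac12\le r\le r'\le1$ we then have
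\[
v^1(s,r)\ge\min\{v^1(s,r_1),v^1(s,r')\}\ge c\,v^1(s,r').
\]

Suppose that \eqref{eq:boot} holds on $[-\sigma,0]$. If $\chi\in C_c^\infty(0,1)$ is supported in $r<\min_{[-\sigma,0]}L$, then $\frac d{ds}\langle v,\chi\rangle=\langle v,\Delta\chi\rangle$, and so
\begin{equation}\label{eq:weak}
|\langle v(-\sigma)-\Phi,\chi\rangle|\le C_\chi\sigma .
\end{equation}
Moreover, if $L(-\sigma)\le\rho<1$, then \eqref{eq:fk} and \eqref{eq:bes} give
\begin{equation}\label{eq:nodip}
\Phi\Big(\frac{1+\rho}2\Big)\le C\,\PP\Big(W_\sigma\le-\frac{1-\rho}2\Big),
\end{equation}
which is impossible when $\sigma$ is small in terms of $\rho$. Thus the inequalities \eqref{eq:boot} are strict at $-\sigma$ if $\sigma$ is below some constant $\hat\sigma>0$. By continuity, \eqref{eq:boot} holds for all $\sigma\le\min\{S,\hat\sigma\}$.

It remains to bound $S$ from below. Suppose that $S_n\to0$ for a sequence of times $T_n$ and controls $p_n$ as above. Then $T_n\le4S_n\to0$. By \eqref{eq:nodip}, $\liminf_n\min L_n\ge1$, and by \eqref{eq:weak}, $v_n(-S_n)\to\Phi$ in the sense of distributions on $(0,1)$. On the other hand, with $\rho_n=L_n(-S_n)$ and some $a_n\in\RR$,
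\[
v_n(-S_n,r)=e^{\lambda T_n}\rho_n^{-d/2}e^{a_nr^2}U_0(r/\rho_n).
\]
For large $n$ we have $U_0(r/\rho_n)\asymp1$ on $(0,\frac12)$. So \eqref{eq:boot} for $j=1,2$ shows that $a_n$ and $\rho_n$ are bounded. Passing to a subsequence, we find $a\in\RR$ and $\rho\ge1$ such that
\[
\Phi(r)=\rho^{-d/2}e^{ar^2}U_0(r/\rho)\qquad\text{a.e. on }(0,1).
\]
If $\rho>1$, the right-hand side is bounded below by a positive constant, whereas $\Phi(1)=0$. Hence $\rho=1$ and $g=-ar^2$, which is excluded.
\end{proof}

\begin{prop}\label{prop:rigid}
We have $|v-\bar v|\le C\sigma$ for $0\le\sigma\le S_0$ and $0\le r\le1$.
\end{prop}

\begin{proof}
Let $w=v-\bar v$. Let $\beta_1\ge\max\{\beta_0,1/S_0\}$ be a large constant, to be fixed below, and set
\[
\beta=\max\Big\{\beta_1,\ \sup_{0<\sigma\le S_0}\frac{1-L^2}{\sigma}\Big\}.
\]
The quotient tends to $0$ with $\sigma$, since $L(0)=1$ and $L'(0)=0$. So $\beta$ is finite, and $D_\beta\subset\{r<L(s)\}$. The constants in this proof do not depend on $\beta_1$ or $\beta$.

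\step{Step 1.} We show that, for $\sigma\le S_0$ and $r\le1$,
\begin{equation}\label{eq:two}
|w|\le C\beta\sigma,\qquad\text{and}\qquad|w|\le C\beta^{3/4}\sigma\quad\text{if }Y\ge\beta+\beta^{1/4}.
\end{equation}
For $\delta>0$, let $\Theta$ be the supremum of $|w|/(\sigma+\delta)$ over this rectangle. It is finite by \eqref{eq:apriori}. Lemma~\ref{lem:null}, applied to a constant multiple of $w$, gives
\begin{equation}\label{eq:inner}
|w|\le C\sigma+C\beta^{-1/4}\Theta\,(\sigma+\delta)\qquad\text{if }Y\ge\beta+\beta^{1/4}.
\end{equation}
Consider a point $(s,r)$ with $Y<\beta+\beta^{1/4}$. If $\beta\sigma\ge\frac14$, then $|w|\le C\le4C\beta\sigma$. Otherwise there is $r_1\in[\frac12,r)$ with $Y(s,r_1)=\beta+\beta^{1/4}$, and $\bar v\le C\beta\sigma$ on $[r_1,1]$. By \eqref{eq:apriori},
\[
|w(s,r)|\le Cv(s,r_1)+C\beta\sigma\le C|w(s,r_1)|+C\beta\sigma .
\]
Altogether $\Theta\le C\beta+C\beta^{-1/4}\Theta$, so $\Theta\le C\beta$ if $\beta_1$ is large. Letting $\delta\to0$ here and in \eqref{eq:inner} gives \eqref{eq:two}.

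\step{Step 2.} We show that $\beta=\beta_1$ if $\beta_1$ is large, which completes the proof. Suppose that $\beta>\beta_1$. Then $L(s)^2=1-\beta\sigma$ at some time $s=-\sigma\in[-S_0,0)$, and $\sigma\le1/\beta$. Put
\[
r_1^2=L(s)^2-\beta^{1/4}\sigma,\qquad\delta=\beta^{2/3}\sigma^2<\sigma,\qquad V=\bar v(s,r_1)\ge c\beta\sigma .
\]
For large $\beta_1$ we have $r_1\ge\frac14$. By \eqref{eq:two},
\[
v(s,r)\le\begin{cases}V+C|r-r_1|+C\beta^{3/4}\sigma,&r\le r_1,\\ C\beta\sigma,&r_1\le r\le L(s),\\0,&r\ge L(s).\end{cases}
\]
For the process started at $r_1$, \eqref{eq:bes} and \eqref{eq:gauss} give
\[
\PP(R_\delta\le r_1)\le\tfrac12,\qquad\EE|R_\delta-r_1|\le C\beta^{1/3}\sigma,\qquad\PP\big(r_1\le R_\delta\le L(s)\big)\le C\beta^{-1/12}.
\]
Therefore \eqref{eq:fk} yields $v(s+\delta,r_1)\le\frac12V+C\beta^{11/12}\sigma$. On the other hand $Y(s+\delta,r_1)\ge\beta+\beta^{1/4}$, so \eqref{eq:two} gives $v(s+\delta,r_1)\ge V-C\beta^{3/4}\sigma$. Hence $c\beta\le C\beta^{11/12}$, which is false if $\beta_1$ is large.
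\end{proof}

We can now complete the proof of Theorem~\ref{thm:main}(ii).

\step{Step 1: the boundary returns often.} There are $K,S_1>0$ such that
\begin{equation}\label{eq:return}
\text{for }0<\sigma\le S_1,\text{ the interval }[-\sigma-K\sigma^2,-\sigma]\text{ contains a time at which }L<2 .
\end{equation}
Indeed, suppose that $L\ge2$ on this interval, and let $\delta=K\sigma^2$. Given $K$, take $S_1$ so small that $\delta\le\sigma\le S_0/2$ and that, by \eqref{eq:bes} and \eqref{eq:gauss},
\[
\PP_1\Big(R_\delta\le1-\sqrt\delta,\ \max_{[0,\delta]}R<2\Big)\ge c,
\]
with $c$ independent of $K$. Since $\bar v(\cdot,1)=0$, Proposition~\ref{prop:rigid} and \eqref{eq:fk} give
\[
C\sigma\ge v(-\sigma,1)\ge c\,\big(c\sqrt K\sigma-C\sigma\big).
\]
This is false for large $K$, and \eqref{eq:return} follows.

\step{Step 2: the cost of the returns.} Let $T$ be so small that $192T\le S_1$. Divide the range $96T\le\sigma\le192T$ into $n$ equal windows, where $n$ is the largest integer with $32T/n\ge K(192T)^2$. For small $T$ we have $n\ge c/T$. By \eqref{eq:return}, the first and the last third of each window contain a time at which $m>\frac12$.

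The durations $\int m^2\,ds$ of the windows add up to at most $T$. So at least $n/2$ windows have duration at most $2T/n$. Consider one of them. Its middle third has length $32T/n$, hence contains a time at which $m\le\frac14$. Thus, in the variable $t$, the function $m$ has a local minimum $t'$ in the window with $0<m(t')\le\frac14$, followed within the window by a first time $t''$ at which $m=\frac12$. Since $m'(t')=0$ and $m''=4pm$, we have $|m'|\le2\int_{t'}^{t''}|p|$ on $[t',t'']$. Therefore
\[
\frac14\le2(t''-t')\int_{t'}^{t''}|p|\le\frac{4T}{n}\int_{t'}^{t''}|p| .
\]
Summing over these windows, we conclude that
\[
\|p\|_{L^1(0,T)}\ge\frac{n^2}{32\,T}\ge c\,T^{-3}.
\]
This proves Theorem~\ref{thm:main}(ii).\qed

\end{document}
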